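\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\vs}{\varepsilon}
\newcommand{\del}{\delta}
\newcommand{\vp}{\varphi}

\begin{document}

\title{Limits of Accuracy for the Firing-Rate Model of Insect Olfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Firing-rate (FR) models are obtained from networks of integrate-and-fire (I\&F) neurons by freezing the conductances in the voltage equation. Pyzza et al.\ used such a model for the odor response of the locust, and cautioned that its derivation involves no small parameter. We supply one and find the exact order of the error. We consider mean-driven networks with no refractory period and the synaptic kinetics of the FR model, on a bounded time interval, and let the membrane time constant $\tau$ and the coupling strengths tend to zero in proportion. If the excitatory population meets its firing threshold only transversally, the conductances in the two models differ by $O(\tau\ln\ln(1/\tau))$, uniformly in the number of neurons. In every response from rest in which excitation recruits inhibition, an error of this order is unavoidable, even if the couplings, drives, time constants, and initial data of the FR model are retuned. At tangencies the reduction can be far worse. We exhibit a state from which the FR model has several solutions and near which its worst-case error does not tend to zero, and we show that the worst-case error in feedforward networks of depth $k$ is the reciprocal of a $k$-fold logarithm.
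\end{abstract}

\maketitle

\section{Introduction}

The antennal lobe (AL) of the locust responds to an odor with collective oscillations, a quiescent period, and then slowly modulated firing. Pyzza, Newhall, Kova\v ci\v c, Zhou, and Cai~\cite{P} reproduced these stages in a conductance-based integrate-and-fire (I\&F) network, and explained them through a bifurcation in a four-dimensional firing-rate (FR) model. They describe the passage from the first model to the second as heuristic. In their Appendix~A, they conclude that the FR model cannot be regarded as a limit of the network, and suggest that quantitative agreement may require tuning its parameters. In this paper, we determine how close that agreement can be made.

The reduction of spiking networks with slow synapses to rate equations goes back to the averaging argument of Ermentrout~\cite{E94}, and has been developed for I\&F and conductance-based neurons~\cite{BC,SMSW,SHS} and for quadratic I\&F populations~\cite{DRM}. Convergence of long-time rates has been proved for non-leaky sparse-coding networks~\cite{TLD}, and the tracking of rate networks by discrete-time spiking networks is studied in ref.~\cite{OL}. Averaging is natural as long as every neuron keeps firing. In the AL model, however, populations switch on and off. At each switch the interspike interval of the frozen neuron diverges, and its rate vanishes like $1/\ln(1/U)$ in the current $U$ at threshold. The FR vector field is thus not even H\"older continuous. Related nonsmooth rate models are analyzed in ref.~\cite{NC}, and the possible loss of uniqueness with square-root and step gains is noted in refs.~\cite{TEFC,N}. We know of no earlier convergence rate for the frozen-conductance model that remains valid through such switches, and of no matching lower bound.

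We proceed in three steps, always for mean-driven networks without a refractory period and on a bounded time interval. In the first step, we let the membrane time constant $\tau$ and the coupling strengths vanish in proportion, which leaves the FR model unchanged. We prove that the AL network with the same synaptic kinetics converges to it at the rate $\tau\ln\ln(1/\tau)$, provided that the excitatory threshold is met only transversally. The inhibitory threshold may be met in any manner, and neither asynchrony nor a large number of neurons is needed.

In the second step, we compute the leading error in any network whose threshold crossings are all transversal. Each neuron fires $\frac12\ln\ln(1/\tau)+O(1)$ spikes more than its frozen rate predicts when its population switches on, and as many fewer when it switches off. We deduce that the rate of the first step is \emph{optimal} for responses from rest in which excitation recruits inhibition, and that retuning the FR model cannot improve it.

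In the third step, we examine tangencies. Near an excitatory tangency, the worst-case error of the AL model is of order one for every small $\tau$. In feedforward networks, where the FR solution is always unique, each layer can slow the convergence by one more logarithm, and by no more.

Section~\ref{METHODS} defines the models, Section~\ref{RESULTS} states the results, and Section~\ref{DISCUSSION} discusses their scope. Appendix~\ref{A} contains the spike-count estimates. We apply them to transversal solutions in Appendix~\ref{B}, to inhibitory tangencies in Appendix~\ref{C}, and to the examples in Appendix~\ref{D}.

\section{Methods}\label{METHODS}

\subsection{Integrate-and-Fire Model}

We consider finitely many populations $Q$, of sizes $N_Q\ge1$, and a vector $x$ of nonnegative synaptic variables. Population $Q$ receives excitatory, fast inhibitory, and slow inhibitory conductances $g_Q^P(x)$, $P=E,F,S$, which are affine in $x$ with nonnegative coefficients. As in ref.~\cite{P}, the reset and leakage potentials are $0$, the threshold is $1$, and the reversal potentials are $\vs_E=14/3$, $\vs_F=-2/3$, and $\vs_S=-9/5$. The total conductance and the current at threshold are
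\[
G_Q=1+\sum_P g_Q^P,\qquad U_Q=-1+\sum_P(\vs_P-1)g_Q^P .
\]
The shifted potential $w_i=v_i-1$ of neuron $i$ in population $Q$ obeys
\begin{equation}\label{voltage}
\tau\dot w_i=U_i-G_iw_i,\qquad U_i=U_Q(x)+\xi_i(t),\quad G_i=G_Q(x)+\zeta_i(t).
\end{equation}
When $w_i$ reaches $0$, the neuron fires and $w_i$ is reset to $-1$. The initial values $w_i(0)\in[-3,0)$ are arbitrary. So are the piecewise-continuous perturbations, subject to $|\xi_i|,|\zeta_i|\le K_0\tau$. Let $n_i(t)$ count the spikes of neuron $i$ in $(0,t]$, and let $n_Q$ be the average of $n_i$ over $Q$. The network is closed by
\begin{equation}\label{synapse}
x(t)=x(0)+\int_0^tAx\,dz+\tau\sum_Qb_Qn_Q(t),
\end{equation}
where the vectors $b_Q$ and the off-diagonal entries of the matrix $A$ are nonnegative.

The \emph{AL network} has two populations, $Q=E,I$, and $x=(x^E,x^F,x^S,x^h)$, with
\begin{gather*}
Ax=\Big(-\frac{x^E}{\sigma_E},-\frac{x^F}{\sigma_F},\frac{x^h-x^S}{\sigma_S},-\frac{x^h}{\rho_S}\Big),\qquad
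b_E=\Big(\frac1{\sigma_E},0,0,0\Big),\qquad b_I=\Big(0,\frac1{\sigma_F},0,\frac1{\rho_S}\Big),\\
g_Q^E=f_Q\nu+s_Q^Ex^E,\qquad g_Q^F=s_Q^Fx^F,\qquad g_Q^S=s_Q^Sx^S.
\end{gather*}
All the time constants and couplings $s_Q^P$ are positive. With the coupling strengths $S_Q^P=\tau s_Q^P$, this is the all-to-all, white-odor network with first-order fast kinetics that is coarse grained in Appendix~A of ref.~\cite{P}. Second-order kinetics also have the form~\eqref{synapse}, as does any fixed sparse network if each neuron is taken as its own population.

The perturbations accommodate Poisson drive of a high enough rate. If $f_Q\nu$ is fixed and $\nu\ge\tau^{-2}\ln(N/\tau)$, where $N=\sum N_Q$, Bernstein's maximal inequality gives the required bound on them with probability at least $1-\tau$.

\subsection{Firing-Rate Model}

A neuron with constant $U$ and $G$ fires at the rate $\Phi(U,G)/\tau$, where
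\[
\Phi(U,G)=G\,\vp(U/G),\qquad
\vp(\del)=\begin{cases}1/\ln(1+1/\del),&\del>0,\\0,&\del\le0.\end{cases}
\]
With $\Phi_Q=\Phi(U_Q,G_Q)$, the FR model is
\begin{equation}\label{FR}
\dot X=AX+\sum_Qb_Q\Phi_Q(X),\qquad X(0)=x(0).
\end{equation}
It does not contain $\tau$. For the AL network, it is the four-dimensional model of ref.~\cite{P}, whose effective conductances are $X/\tau$.

For $\del\ge0$ we have $\vp(\del)=\int_0^1\del^z(1+\del)^{1-z}dz$. Hence $\vp$ is strictly increasing and concave there, and $\del\le\vp(\del)\le\del+1$. The gain $\Phi$ is continuous, nondecreasing in both arguments, and continuously differentiable in $G$. By Peano's theorem, Eq.~\eqref{FR} has nonnegative $C^1$ solutions for all $t\geq 0$.

\subsection{Diagnostic Tools}

We fix a solution $X$ on $[0,T]$, write $\|\cdot\|$ for the supremum norm on this interval, and put
\[
\ell=\ln(1/\tau),\qquad \Lambda=\ln\ln(1/\tau).
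\]
A population $Q$ is \emph{transversal} if every zero of $U_Q(X(t))$ in $[0,T]$ is simple. The solution is transversal if all populations are. The zeros belonging to transversal populations are finite in number, and we call them \emph{crossings}. We define
\[
d(t)=\min\{e^{-3},\text{ distance from $t$ to the crossings}\},\qquad
\lambda=\ln\frac1d,\qquad \kappa=\frac1{d\lambda^2}.
\]
The weight $\kappa$ is bounded below by a positive constant. Using $\lambda$ as the variable near each crossing, we find
\begin{equation}\label{weights}
\int_0^T\kappa\ln\lambda\,dt<\infty,\qquad \int_0^T\kappa\min\{\lambda,\ell\}\,dt\le C\Lambda.
\end{equation}
We measure the error of freezing the conductances of neuron $i$ by its \emph{spike surplus}
\[
D_i(t)=n_i(t)-\frac1\tau\int_0^t\Phi(U_i,G_i)\,dz .
\]

All estimates are for $\tau\le\tau_0$. The positive constants $\tau_0$, $c$, $C$, and those implied by $O(\cdot)$, may depend on $A$, $b_Q$, $g_Q^P$, $K_0$, $T$, and $X$. They do not depend on $\tau$, the sizes $N_Q$, the initial potentials, or the perturbations.

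\section{Results}\label{RESULTS}

We first bound the error of the AL model from above. We then identify the leading error and use it to prove a matching lower bound. Finally, we show what can happen at tangencies.

\subsection{Convergence to the FR Model}

\begin{theorem}\label{upper}
In the AL network, suppose that the excitatory population is transversal along $X$. Then $X$ is the only solution of Eq.~\eqref{FR} on $[0,T]$, and
\[
\|x-X\|\le C\,\tau\ln\ln(1/\tau).
\]
\end{theorem}

No condition on the inhibitory population is needed, because it corrects its own errors: surplus inhibitory spikes immediately lower $U_I$. Related effects of negative feedback appear in refs.~\cite{E98,BMD}.

\subsection{Leading Error and Lower Bound}

Let $X$ be transversal, and let $\chi_Q(t)$ equal $1$ if $U_Q(X(t))>0$ and $0$ otherwise. The Jacobian matrix $J=A+\sum_Qb_Q\nabla\Phi_Q(X)^{\mathsf T}$ can be unbounded, but we will see that $|J|\le C\kappa$. The equation
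\[
Z(t)=\int_0^tJZ\,dz+\sum_Qb_Q\,[\chi_Q(t)-\chi_Q(0)]
\]
therefore has a unique bounded solution. It is the linear response of the FR model to a kick $b_Q$ whenever $Q$ switches on, and $-b_Q$ whenever $Q$ switches off.

\begin{theorem}\label{expansion}
In any network of the form~\eqref{voltage}--\eqref{synapse}, let $X$ be transversal. Then $X$ is the only solution of Eq.~\eqref{FR} on $[0,T]$, $\|x-X\|\le C\tau\Lambda$, and at every time other than a crossing,
\[
\Big|x(t)-X(t)-\frac{\tau}{2}\ln\ln(1/\tau)\,Z(t)\Big|\le C\tau\ln\lambda(t).
\]
If the vectors $b_Q$ are linearly independent and there is a crossing in $(0,T)$, then $\|x-X\|\ge c\tau\Lambda$.
\end{theorem}

The double logarithm has a simple origin. Near threshold, the length of an interspike interval is set by the input at its end, whereas the frozen rate $m=\Phi/\tau$ samples the whole interval. The neuron thus runs half an interval ahead of $m$, and gains spikes at the rate $\frac12\,d\ln m/dt$. This lead is implicit in the classical theory of noise-free populations~\cite{K,G}. It accumulates as $\tau m$ grows from order $1/\ell$, its size at the first spike, to order one.

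Transversality is typical in many networks. The next statement applies to second-order kinetics, and to networks without self-connections in which each neuron is its own population.

\begin{proposition}\label{generic}
Suppose that $\nabla U_Q\cdot b_Q\ge0$ and $U_Q\not\equiv0$ for every $Q$. Then, for almost every $x(0)$, the solution of Eq.~\eqref{FR} is transversal on $[0,T]$.
\end{proposition}

We now return to the AL network and ask whether tuning can remove the leading error. We say that \emph{excitation recruits inhibition from rest} if $x(0)=0$, $f_E\nu>3/11>f_I\nu$, and $U_I(X(t))$ reaches zero before time $T$. The drives $0.3$ and $0.024$ in Table~1 of ref.~\cite{P} satisfy these inequalities. Given the inequalities, recruitment occurs, for example, whenever $s_E^E\ge3/11$ and $T$ is large, since then $\sigma_E\dot X^E\ge U_E(0)>0$ until it does.

\begin{theorem}\label{lower}
In the AL network, suppose that excitation recruits inhibition from rest. For each $\tau$, take any solution of the AL model~\eqref{FR} with arbitrarily changed couplings, drives, time constants, and initial data, and let $\tilde g^P$ be the conductances received by its inhibitory population. Then
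\[
\liminf_{\tau\to0}\ \frac{\max_P\|g_I^P(x)-\tilde g^P\|}{\tau\ln\ln(1/\tau)}\ \ge\ \frac{s_I^F}{4\sigma_F}.
\]
\end{theorem}

Changing the membrane time constant in the FR model amounts to changing the couplings, so it is covered too. Theorem~\ref{lower} has no transversality hypothesis. When that of Theorem~\ref{upper} also holds, as it does if $T$ is slightly larger than the recruitment time, the error is exactly of order $\tau\ln\ln(1/\tau)$, and the untuned model is optimal up to a constant factor.

\subsection{Failure at Tangencies}

Rising slow inhibition can turn the excitatory current back just as decaying fast inhibition brings it to threshold. In such a state, the FR model does not determine whether firing resumes.

\begin{theorem}\label{grazing}
In the unperturbed AL network, let $f_E\nu>3/11>f_I\nu$ and $1/\sigma_F>1/\rho_S+1/\sigma_S$. There are a state $x_*$ and constants $T,c>0$ with the following properties.
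\begin{enumerate}
\item[(a)] Equation~\eqref{FR} has at least two solutions on $[0,T]$ starting from $x_*$.
\item[(b)] For every small $\tau$, there are initial states arbitrarily close to $x_*$ from which the network, started at reset, fires no spike in $[0,T]$, while $\|x-X\|\ge c$ for every solution $X$ of Eq.~\eqref{FR}.
\end{enumerate}
\end{theorem}

The FR parameters in Table~1 of ref.~\cite{P} satisfy these hypotheses.

Uniqueness of the FR solution is not enough for fast convergence either. Call a network \emph{feedforward of depth $k$} if $A=-\mathrm{Id}$, the $b_Q$ are the coordinate vectors, and the populations form layers $0,\dots,k$, with the conductances in each layer depending only on the variables of earlier layers. Let $\ln_k$ denote the $k$-fold logarithm.

\begin{theorem}\label{tower}
In every unperturbed feedforward network of depth $k\ge1$, the solution $X$ is unique and
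\[
\|x-X\|\le \frac{C}{\ln_k(1/\tau)}.
\]
For every $k\ge1$ and $T>0$, there are a chain of $k+1$ excitatory neurons and a state $x(0)$, both independent of $\tau$, such that $\|x-X\|\ge c/\ln_k(1/\tau)$ for a suitable initial potential of the first neuron.
\end{theorem}

\section{Discussion}\label{DISCUSSION}

In the absence of excitatory tangencies, the FR model of ref.~\cite{P} is a limit of the network from which it was derived, and we have found the best possible order of its error. This error exceeds the order $\tau$ that Theorem~\ref{expansion} gives when there are no crossings. The excess comes from the switching of populations, and is removed neither by adding neurons nor by tuning parameters.

These statements are asymptotic. The double logarithm grows so slowly that we do not claim it dominates the $O(\tau)$ terms at physiological values of $\tau$. Our constants depend on $T$ and on the slow time scales, and we do not treat refractoriness or fluctuation-driven firing. We have also not checked excitatory transversality along the whole trajectory computed in ref.~\cite{P}, and Proposition~\ref{generic} does not apply to it, because its inhibitory population inhibits itself instantaneously. The lower bound is unaffected by this, since it uses only the first onset of inhibition. It would be of interest to find the strength of noise at which the double logarithm disappears.

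\appendix

\section{Spike Counts}\label{A}

The vector $x$ stays nonnegative, so $G_Q\ge1$ and $U_Q+3G_Q\ge2$. Hence $G_i\ge1/2$ and $w_i\in[-3,0]$. Integrating Eq.~\eqref{voltage} gives $\tau[n_i(t)-n_i(s)]\le3\tau+C\int_s^t(1+|x|)$. By Gronwall's inequality, $x$ is bounded on $[0,T]$, spikes do not accumulate, and
\begin{equation}\label{coarse}
|x(t)-x(s)|+|U_i(t)-U_i(s)|+|G_i(t)-G_i(s)|\le C(\tau+|t-s|).
\end{equation}

Concavity gives $|\vp(\del)-\vp(\del')|\le\vp(|\del-\del'|)$. In particular,
\begin{equation}\label{modulus}
\text{a change of $O(\tau\ell)$ in $(U,G)$ changes $\vp(U/G)$ and $\Phi(U,G)$ by $O(1/\ell)$.}
\end{equation}
From $\vp'=\vp^2/[\del(1+\del)]$ we obtain, for $cd\le\del\le C$,
\begin{equation}\label{gain}
\vp\ge \frac c\lambda,\qquad \vp'\le C\kappa,\qquad |\vp''|\le\frac{C\kappa}d,\qquad
(\ln\vp)'\le C\kappa\lambda,\qquad |(\ln\vp)''|\le\frac C{d^2}.
\end{equation}
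A transversal population has $|U_Q(X)|\ge cd$. Along a transversal solution, therefore, $|J|\le C\kappa$ and $|\ddot X|=|J\dot X|\le C\kappa$ away from the crossings.

We now fix one neuron, drop its index, and write $\del=U/G$.

\begin{lemma}\label{interval}
Suppose that the neuron does not fire in $(s,t)$, and let $\Gamma=\tau^{-1}\int_s^tG$. There is a weighted mean $\bar\del$ of $\del$ over $(s,t)$ such that $|\bar\del-\del(t)|\le C\tau$ and $\Gamma\vp(\bar\del)\le3$. If the neuron fires at $s$, then $\Gamma\vp(\bar\del)\le1$, with equality if it also fires at $t$. It can fire at $t$ only if $\bar\del>0$.
\end{lemma}

\begin{proof}
Put $\theta(z)=\tau^{-1}\int_z^tG$, and let $\bar\del$ be the mean of $\del$ with respect to $e^{-\theta}d\theta$ on $[0,\Gamma]$. Since $t-z\le2\tau\theta$ and the mean of $\theta$ is at most $1$, Eq.~\eqref{coarse} gives $|\bar\del-\del(t)|\le C\tau$. Variation of constants yields
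\[
0\ge w(t-)=w(s)e^{-\Gamma}+(1-e^{-\Gamma})\bar\del .
\]
If $\bar\del>0$, this means $\Gamma\le\ln(1+|w(s)|/\bar\del)$, with equality when the neuron fires at $t$. The claims follow, because $\ln(1+3/\bar\del)\le3\ln(1+1/\bar\del)$.
\end{proof}

\begin{lemma}\label{short}
For all $s,t$, we have $|D(t)-D(s)|\le C[1+|t-s|/(\tau\ell)]$.
\end{lemma}

\begin{proof}
It suffices to treat $|t-s|\le\tau\ell$. Cut the interval at the spikes. By Lemma~\ref{interval}, the sum of $\Gamma\vp(\bar\del)$ over the pieces is the number of spikes up to $O(1)$. By Eqs.~\eqref{coarse} and~\eqref{modulus}, this sum differs from $\tau^{-1}\int G\vp(\del)$ by at most $(C/\ell)\sum\Gamma=O(1)$.
\end{proof}

For a population $Q$, write $u=U_Q(X)$, $\gamma=G_Q(X)$, $\del_X=u/\gamma$, and $p=(U-u,G-\gamma)$. In the next two lemmas, we assume that $Q$ is transversal and that
\begin{equation}\label{near}
|p|\le C\tau\ell\quad\text{on }[0,T'],\qquad T'\le T.
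\end{equation}
The conclusions hold on $[0,T']$, with constants independent of $T'$. We fix a large constant $K$ and call a time \emph{inner} if $d<K\tau\ell$, and \emph{outer} otherwise. The inner times form boundedly many intervals of length $O(\tau\ell)$. At outer times, $|U-u|\le|u|/2$.

\begin{lemma}\label{linear}
For any measurable functions $U,G$ satisfying Eq.~\eqref{near},
\[
\int_0^{T'}|\Phi(U,G)-\Phi(u,\gamma)-\nabla\Phi(u,\gamma)\cdot p|\,dt\le C\tau,
\qquad |\nabla\Phi(u,\gamma)|\le C\kappa .
\]
\end{lemma}

\begin{proof}
The gradient bound follows from Eq.~\eqref{gain}. Over the inner times, the difference of the gains contributes $O(\tau\ell)\,O(1/\ell)$ by Eq.~\eqref{modulus}. The linear term contributes the same order, because $\kappa$ has integral $O(1/\ell)$ there. At outer times, Taylor's formula bounds the integrand by $C(\tau\ell)^2\kappa/d\le C\tau\ell\kappa\cdot(\tau\ell/d)$. The integral of $\kappa/d$ over these times is $O(1/(\tau\ell^3))$, so they contribute $O(\tau/\ell)$.
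\end{proof}

\begin{lemma}\label{count}
For a neuron in $Q$ satisfying Eq.~\eqref{near}, and $s<t$,
\begin{equation}\label{crude}
|D(t)-D(s)|\le C+C\int_s^t\kappa\min\{\lambda,\ell\}\,dz .
\end{equation}
Suppose in addition that $X$ is transversal and that
\begin{equation}\label{osc}
|p(t)-p(s)|\le C\tau\Big(1+\ell\int_s^t\kappa\,dz\Big)\quad\text{for all }s<t.
\end{equation}
Then, with $\psi_Q=\ln\max\{\Phi_Q(X),1/\ell\}$,
\begin{equation}\label{law}
D(t)=\tfrac12[\psi_Q(t)-\psi_Q(0)]+O(1).
\end{equation}
\end{lemma}

\begin{proof}
On any interval of length $O(\tau\ell)$, both $D$ and $\psi_Q$ change by $O(1)$, by Lemma~\ref{short} and Eq.~\eqref{modulus}. This disposes of the inner intervals. On an outer interval with $u<0$, both are constant. It remains to consider an outer interval with $u>0$.

Let $(s,t)$ be a subinterval without spikes, and let $h=t-s$. On its initial part of length $\min\{h,d(s)/2\}$, we have $\del\ge cd(s)$. Lemma~\ref{interval} bounds the length of this part by $C_1\tau\lambda(s)\le C_1\tau\ell$, with $C_1$ independent of $K$. Taking $K>2C_1$, we conclude that
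\[
h\le C_1\tau\lambda(s)<d(s)/2 .
\]
Thus $d$, $\lambda$, and $\kappa$ vary by bounded factors on $(s,t)$. Also, apart from two end pieces of length $O(\tau\ell)$, any part of the outer interval consists of complete interspike intervals.

On a complete interspike interval $(s,t)$, Lemma~\ref{interval} gives the identity
\begin{equation}\label{increment}
D(t)-D(s)=\frac1\tau\int_s^tG(z)\,[\vp(\bar\del)-\vp(\del(z))]\,dz .
\end{equation}
Here $|\bar\del-\del(z)|\le C\tau\lambda$ by Eq.~\eqref{coarse}, so the increment is $O(h\kappa\lambda)$ by Eq.~\eqref{gain}. Since $\lambda\le\ell$ at outer times, summation proves Eq.~\eqref{crude}.

Now make the additional assumptions. Since $\ell\kappa h\le C$, Eq.~\eqref{osc} shows that $p$, and hence $\del-\del_X$, varies by $O(\tau)$ on $[s,t]$. With $\beta=\dot\del_X(t)$, we have
\begin{equation}\label{taylor}
\del_X(t)-\del_X(z)=\beta(t-z)+O(\kappa h^2),\qquad \kappa h^2\le C\tau^2/d\le C\tau .
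\end{equation}
Therefore $\bar\del-\del(z)=\beta(t-z)+O(\tau)$. Moreover, $G(z)=\tau\Gamma/h+O(\tau\lambda)$. We expand $\vp$ about $\bar\del$ in Eq.~\eqref{increment}, and use $\lambda h^2\le Ch$ and $\Gamma=1/\vp(\bar\del)$:
\begin{align*}
D(t)-D(s)&=\vp'(\bar\del)\Big[\frac{\Gamma\beta h}2+O(h)\Big]+O\Big(\frac h\tau\,\frac\kappa d\,\tau^2\lambda^2\Big)\\
&=\frac{\beta h}2(\ln\vp)'(\bar\del)+O\Big(h\kappa+\frac{h\tau}{d^2}\Big).
\end{align*}
On the other hand, $|\del_X-\bar\del|\le C\tau\ell$ on $[s,t]$, so Eqs.~\eqref{gain} and~\eqref{taylor} give
\[
\ln\vp(\del_X(t))-\ln\vp(\del_X(s))=\beta h(\ln\vp)'(\bar\del)+O(h\tau\ell/d^2).
\]
Both $\kappa$ and $\tau\ell/d^2$ have bounded integrals over the outer times. Hence $D-\frac12\ln\vp(\del_X)$ changes by $O(1)$ over any run of complete interspike intervals. Finally, $\vp(\del_X)\ge c/\ell$ on the outer interval, so $\psi_Q=\ln\vp(\del_X)+O(1)$ there. This proves Eq.~\eqref{law}.
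\end{proof}

\section{Transversal Solutions}\label{B}

Put $y=x-X$ and $e_Q=\tau n_Q-\int_0^t\Phi_Q(X)$, so that
\begin{equation}\label{error}
y(t)=\int_0^tAy\,dz+\sum_Qb_Qe_Q(t).
\end{equation}
To prove $\|y\|\le C\tau\Lambda$, it suffices to prove this bound on every interval $[0,T']$ on which $|y|\le2\tau\ell$, with $C$ independent of $T'$. Indeed, $C\tau\Lambda<\tau\ell$ for small $\tau$, so Eq.~\eqref{coarse} lets us lengthen such an interval in steps of $\tau$ until we reach $T$. On such an interval, Lemma~\ref{linear} gives, for each transversal population,
\begin{equation}\label{eQ}
e_Q(t)=\tau D_Q(t)+\int_0^t\nabla\Phi_Q(X)\cdot y\,dz+O(\tau),
\end{equation}
where $D_Q$ is the population average of $D_i$. By Eqs.~\eqref{crude} and~\eqref{weights}, $|D_Q|\le C\Lambda$.

\begin{proof}[Proof of Theorem~\ref{expansion}]
Let another solution $\tilde X$ agree with $X$ up to a time $t_0<T$. For a transversal population, we have, shortly after $t_0$,
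\begin{equation}\label{lip}
|\Phi_Q(\tilde X)-\Phi_Q(X)|\le C\kappa|\tilde X-X| .
\end{equation}
This is clear if $U_Q(X(t_0))\ne0$. Otherwise, since both solutions have the same derivative at $t_0$, we have $|U_Q|\ge c(t-t_0)$ on the segment joining them, and Eq.~\eqref{gain} applies. As $\kappa$ is integrable, Gronwall's inequality proves uniqueness.

Equations~\eqref{error} and~\eqref{eQ} give
\[
y(t)=\int_0^tJy\,dz+\tau\sum_Qb_QD_Q(t)+O(\tau).
\]
Gronwall's inequality yields $|y|\le C\tau\Lambda$, and so we may take $T'=T$. Taking differences in the same equation and using Eq.~\eqref{crude}, we find that every neuron satisfies Eq.~\eqref{osc}. Hence, by Eq.~\eqref{law},
\begin{equation}\label{volterra}
y(t)=\int_0^tJy\,dz+\frac\tau2\sum_Qb_Q[\psi_Q(t)-\psi_Q(0)]+O(\tau).
\end{equation}
If $\chi_Q=0$, then $\psi_Q=-\Lambda$. If $\chi_Q=1$, then $|\psi_Q|\le C\ln\lambda$ by Eq.~\eqref{gain}. Thus
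\[
\psi_Q(t)-\psi_Q(0)=\Lambda[\chi_Q(t)-\chi_Q(0)]+O(\ln\lambda(t)).
\]
The remainder $Y=y-\frac12\tau\Lambda Z$ therefore satisfies $|Y(t)|\le C\int_0^t\kappa|Y|+C\tau\ln\lambda(t)$. Gronwall's inequality and Eq.~\eqref{weights} give $|Y|\le C\tau\ln\lambda$.

If the $b_Q$ are linearly independent, $Z$ has a nonzero jump at every crossing in $(0,T)$. Then $Z(t)\ne0$ at some time that is not a crossing, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{generic}]
We use a flux argument of a standard kind. Mollify $\Phi$ in $U$ on the scale $\eta$. The resulting $C^1$ vector fields preserve the nonnegative orthant. Their divergence is at least $\operatorname{tr}A$, because $\nabla U_Q\cdot b_Q$, $\nabla G_Q\cdot b_Q$, and both partial derivatives of the gain are nonnegative. Their flows thus have Jacobian determinants bounded below on $[0,T]$, uniformly in $\eta$.

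Let $\theta_{r,\eta}$ be the time that a mollified trajectory spends in the slabs $\{\min_Q|U_Q|<r\}$. The integral of $\theta_{r,\eta}$ over a bounded set of initial states is $O(r)$. By Fatou's lemma, along fixed sequences $\eta\to0$ and $r\to0$,
\begin{equation}\label{fatou}
\liminf_{r\to0}\ r^{-1}\liminf_{\eta\to0}\theta_{r,\eta}<\infty
\end{equation}
for almost every initial state.

Suppose that a solution $X$ has its first non-simple zero, of $U_Q(X)$ say, at $t_*>0$. By Theorem~\ref{expansion}, it is the only solution on $[0,t_*]$, so the mollified trajectories converge to it uniformly there. Since $U_Q(X(t))=o(t_*-t)$, the time that $X$ spends in the slabs, divided by $r$, tends to infinity. Thus Eq.~\eqref{fatou} fails. The case $t_*=0$ confines the initial state to finitely many hyperplanes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $t_1$ be the first zero of $U_I(X)$. On $[0,t_1]$, only $X^E$ is nonzero, $U_E>0$, and $X^E$ solves a smooth scalar autonomous equation with $\dot X^E(0)>0$. Hence $\dot X^E(t_1)>0$. It follows that $X$ is transversal on some $[0,T_1]$, $t_1<T_1\le T$, with $t_1$ its only crossing. We work on this interval.

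Put $g=s_I^Fx^F$, $\bar g=s_I^FX^F$, $\alpha_0=1/\sigma_F$, and $\beta_0=s_I^F/\sigma_F$. On $[0,t_1]$, the forcing in Eq.~\eqref{volterra} is $O(\tau)$, so $g(t_1)=O(\tau)$. Also $Z(t_1+)=b_I$. By Theorem~\ref{expansion},
\begin{equation}\label{jump}
\lim_{t\downarrow t_1}\ \lim_{\tau\to0}\ \frac{g(t)-g(t_1)-\bar g(t)}{\tau\Lambda}=\frac{\beta_0}2 .
\end{equation}

We may restrict attention to a sequence $\tau\to0$ along which the ratio in the theorem is bounded. Then $\tilde g^P-g_I^P(X)=O(\tau\Lambda)$ on $[0,T_1]$. In the retuned model, $d\tilde g^F/dt=-\alpha\tilde g^F+\beta\tilde\Phi$ for some numbers $\alpha$ and $\beta$, where $\tilde\Phi$ is the gain evaluated at the conductances $\tilde g^P$. The function $\bar g$ obeys the same equation with $\alpha_0$, $\beta_0$, and $\Phi_I(X)$, and $\bar g(t_1)=0$. Subtracting and using Lemma~\ref{linear}, we obtain, for $t_1\le t\le T_1$,
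\[
\tilde g^F(t)-\tilde g^F(t_1)-\bar g(t)
=(\alpha_0-\alpha)\int_{t_1}^t\tilde g^F+(\beta-\beta_0)\int_{t_1}^t\tilde\Phi
+O\Big(\tau+\tau\Lambda\int_{t_1}^t\kappa\Big).
\]
The first two integrals converge uniformly to $\int_{t_1}^t\bar g$ and $\int_{t_1}^t\Phi_I(X)$. These functions are linearly independent, since they are positive and their ratio tends to zero as $t\downarrow t_1$. The left-hand side is $O(\tau\Lambda)$, and therefore so are $\alpha-\alpha_0$ and $\beta-\beta_0$. The whole right-hand side is then $O(\tau+\tau\Lambda\int_{t_1}^t\kappa)$.

Comparing with Eq.~\eqref{jump}, we see that, for any $\eta>0$, there is a time $t>t_1$ such that $g-\tilde g^F$ changes by at least $(\beta_0/2-\eta)\tau\Lambda$ between $t_1$ and $t$, for all small $\tau$ in the sequence. At one of these two times, $|g-\tilde g^F|$ is at least half of that amount.
\end{proof}

\section{Inhibitory Tangencies}\label{C}

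In this appendix, we prove Theorem~\ref{upper}. The functions $u$, $\gamma$, and $\del_X$ now refer to the inhibitory population. We first show that $\del_X$ approaches zero in only a few ways, and then compare spike counts in each of them.

\begin{lemma}\label{structure}
Under the hypotheses of Theorem~\ref{upper}, $[0,T]$ is a finite union of intervals, on each of which one of the following holds:
\begin{enumerate}
\item[(i)] $\del_X\le0$;
\item[(ii)] $\del_X\ge0$ and $\del_X$ is monotone;
\item[(iii)] $\del_X\ge0$ and $|\dot\del_X|\le C\vp(\del_X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\del_I=U_I/G_I$, we have
\[
\dot\del_X=q-\frac{s_I^F}{\sigma_F}\Big(\del_X+\frac53\Big)\vp(\del_X),\qquad
q=\nabla\del_I(X)\cdot[AX+b_E\Phi_E(X)].
\]
By compactness, it suffices to treat a small one-sided neighborhood of each time $t_0$. An interval of monotonicity splits into types (i) and (ii), so we may assume $\del_X(t_0)=q(t_0)=0$. Put $r=|t-t_0|$.

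\emph{Step 1.} If $q<0$ for small $r>0$, then $\del_X$ is monotone. Suppose instead that $c\,m\le q\le Cm$, where $m=r^j$ with $j\ge1$, or $m=1/\ln(1/r)$. Let $\omega=e^{-B/m}$ with $B$ large. For small $r$, we have $m/(2B)\le\vp(\omega)\le m/B$ and $\dot\omega=o(m)$. Wherever $\del_X\le\omega$, it follows that $\dot\del_X\ge q/2>|\dot\omega|$. Thus $\del_X-\omega$ has at most one zero with $r>0$ small. In a smaller neighborhood, either $\del_X<\omega$, and $\del_X$ is monotone, or $\del_X>\omega$, and (iii) holds.

\emph{Step 2.} Suppose that $U_E(X)$ vanishes at $t_0$ and is positive on the side considered. Then $\Phi_E(X)$ is comparable to $1/\ln(1/r)$. Since $\nabla\del_I\cdot b_E>0$ near $X(t_0)$ and the other term in $q$ is $O(r)$, Step~1 applies.

\emph{Step 3.} In all other cases, $AX+b_E\Phi_E(X)=W(X)$ on the side considered, where the vector field $W$ is analytic near $X(t_0)$. Let $X^\circ$ be the trajectory of $W$ with $X^\circ(t_0)=X(t_0)$, and put $\del^\circ=\del_I(X^\circ)$ and $R=|\int_{t_0}^t\Phi_I(X)|$. Gronwall's inequality gives $X-X^\circ=\pm b_IR+O(rR)$, with the upper sign for $t>t_0$. Hence, for some $a_0>0$,
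\[
\del_X=\del^\circ\mp(a_0+o(1))R,\qquad q=\dot\del^\circ+O(R).
\]
The analytic function $\del^\circ$ either vanishes identically or has a zero of some order $j+1\ge2$ at $t_0$. In the second case, if $R=O(r^{j+1})$, then $q$ has one sign and is comparable in size to $r^j$, and Step~1 applies.

For $t>t_0$, $R$ grows only when $\del_X>0$, which requires $R\le C\del^\circ$. Hence $R(t)\le C\max_{[t_0,t]}|\del^\circ|$. So either $R=O(r^{j+1})$, or $\del^\circ\equiv0$ and $\del_X\equiv0$.

For $t<t_0$, if $\del^\circ\equiv0$, then $\del_X\ge cR$ and $|q|\le C\del_X\le C\vp(\del_X)$, which gives (iii). There remains the case in which $R/r^{j+1}$ is unbounded. Then $\del_X\ge r^{j+1}$ at times arbitrarily close to $t_0$. At any such time, since $q=O(r)$,
\[
\dot\del_X\le-\frac c{\ln(1/r)}<\frac{d}{dt}\,r^{j+1}.
\]
The inequality $\del_X\ge r^{j+1}$ therefore propagates backward in time. It holds on a whole left neighborhood of $t_0$, and $\del_X$ is monotone there.
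\end{proof}

\begin{lemma}\label{compare}
There is a constant $M$ such that the following holds for every inhibitory neuron and every subinterval of $[0,T]$. Let $n$ be the number of its spikes in the subinterval, and let $\Theta=\tau^{-1}\int G\vp(\del_X)$, the integral being taken over the subinterval.
\begin{enumerate}
\item[(a)] If $U\le u-M\tau$ and $G\ge\gamma$ throughout, then $n\le\Theta+C\Lambda$.
\item[(b)] If $U\ge u+M\tau$ and $G\le\gamma$ throughout, then $n\ge\Theta-C\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat the three types in Lemma~\ref{structure} separately, and use $\Theta$ also for integrals over smaller intervals. For type (i), there are no spikes in the interior in case (a), and $\Theta=0$ in case (b). For the other types, $\del\le\del_X-M'\tau$ in case (a), and $\del\ge\del_X+M'\tau$ in case (b), where $M'=M/\sup G$ can be made as large as we wish. We take $M'>1$.

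\emph{Type (ii).} In case (a), the neuron does not fire in the interior of the interval where $\del_X\le\tau$, and we discard that interval. On the rest, $\ln\vp(\del_X)$ has total variation at most $C\Lambda$. If its variation over a complete interspike interval is $V$, Lemma~\ref{interval} gives $1=\Gamma\vp(\bar\del)\le e^V\Theta$. Thus $\Theta\ge1-V$, and summation proves (a).

In case (b), let $V$ denote instead the variation of $\ln\vp(\del_X+\tau)$, whose total is again at most $C\Lambda$. On any interval without spikes, $\Theta\le e^V\Gamma\vp(\bar\del)$. Cutting the interval into pieces of variation at most $1$, we find $\Theta\le3e(1+V)$. On a complete interspike interval, also $\Theta\le e^V$, and the two bounds together give $\Theta\le1+6eV$. Summation proves (b).

\emph{Type (iii).} On any interval with $\Theta\le3$, the function $\del_X$ varies by at most $C_2\tau$, with $C_2$ independent of $M$. We take $M'>C_2$. In case (a), a complete interspike interval with $\Theta\le1$ would have $0<\bar\del<\inf\del_X$, and so $1=\Gamma\vp(\bar\del)<\Theta$. This contradiction shows that $n\le\Theta+1$ overall.

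In case (b), an interval without spikes with $0<\Theta\le3$ has $\bar\del>\sup\del_X$, and so $\Theta<\Gamma\vp(\bar\del)$. By Lemma~\ref{interval}, the neuron fires before $\Theta$ reaches $3$, and fires again before each further unit accumulates. Hence $n\ge\Theta-3$ overall.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
As in Appendix~\ref{B}, we work on an interval $[0,T']$ on which $|y|\le2\tau\ell$. Put $H(t)=\tau\Lambda+\int_0^t\kappa|y|$. Equation~\eqref{eQ} gives $|e_E|\le CH$, and so Eq.~\eqref{error} gives $y=b_Ie_I+O(H)$. For every inhibitory neuron, with $a=s_I^F/\sigma_F$,
\begin{equation}\label{feedback}
U_i-u=-\tfrac53\,a\,e_I+O(H),\qquad G_i-\gamma=a\,e_I+O(H).
\end{equation}
For a large constant $C_3$, the hypothesis of Lemma~\ref{compare}(a) thus holds wherever $e_I>C_3H$, and that of (b) wherever $e_I<-C_3H$.

Suppose that $e_I(t)>C_3H(t)$, and let $s$ be the supremum of the earlier times at which this inequality fails. The jumps of $e_I$ are at most $\tau$, so $e_I(s)\le C_3H(t)+\tau$. Averaging Lemma~\ref{compare}(a) over the population gives
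\[
e_I(t)-e_I(s)\le C\tau\Lambda+C\int_s^t(|y|+\tau)\,dz\le CH(t).
\]
The symmetric argument uses (b). Hence $|e_I|\le CH$ and $|y|\le CH$, and Gronwall's inequality gives $|y|\le C\tau\Lambda$.

For uniqueness, let $\tilde X$ agree with $X$ up to $t_0$, and now put $y=\tilde X-X$, $e_Q=\int_{t_0}^t[\Phi_Q(\tilde X)-\Phi_Q(X)]$, and $H=\int_{t_0}^t\kappa|y|$. Shortly after $t_0$, Eq.~\eqref{lip} gives $|e_E|\le CH$, so Eq.~\eqref{feedback} holds for $U_I(\tilde X)$. Wherever $|e_I|>C_3H$, the difference $U_I(\tilde X)-u$ has the sign opposite to that of $e_I$. Since $\Phi$ is nondecreasing in $U$ and locally Lipschitz in $G$, we have $d|e_I|/dt\le C|y|$ there. As before, $|y|\le CH$, and so $y=0$.
\end{proof}

\section{The Examples}\label{D}

\begin{proof}[Proof of Theorem~\ref{grazing}]
Write $U_E=\mu+a_1x^E-a_2x^F-a_3x^S$, with $\mu,a_1,a_2,a_3>0$, and take
\[
x_*=\Big(0,\ \frac\mu{a_2},\ 0,\ \frac{\mu\sigma_S}{a_3\sigma_F}\Big).
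\]
Then $U_I(x_*)<0$, and
\[
U_E(e^{tA}x_*)=-\frac{\mu}{2\sigma_F}\Big(\frac1{\sigma_F}-\frac1{\rho_S}-\frac1{\sigma_S}\Big)t^2+O(t^3).
\]
So $e^{tA}x_*$ solves Eq.~\eqref{FR} on $[0,T]$ for small $T$.

Let $X$ be any solution starting from $x_*+\eta b_E$, with $\eta>0$ small. If $T$ is small, then $U_I(X)<0$ on $[0,T]$. Since $\nabla U_E\cdot Ax_*=0$, the function $u=U_E(X)$ satisfies
\[
u(0)=\frac{a_1\eta}{\sigma_E}>\eta^2,\qquad \dot u\ge\frac{a_1}{\sigma_E}\Phi_E(X)-C(t+\eta),
\]
with $C$ independent of $\eta$ and $X$. At a first time with $u=(t+\eta)^2$, we would have
\[
\dot u\ge \frac{c}{\ln(1/(t+\eta))}-C(t+\eta)>2(t+\eta),
\]
which is impossible. Hence $u>(t+\eta)^2$ on $[0,T]$, for a small $T$ independent of $\eta$. By the Arzel\`a--Ascoli theorem, letting $\eta\to0$ produces a solution from $x_*$ with $U_E\ge t^2$. This proves (a).

Now fix $\tau$. Along $e^{tA}x_*$, all currents $U_i$ are nonpositive, so neurons started at reset satisfy $w_i\le-e^{-CT/\tau}$. By continuity, the network started from $x_*+\eta b_E$ also stays silent, and has $U_E(x(T))<0$, once $\eta$ is small enough. Since $U_E(X(T))>T^2$, this proves (b).
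\end{proof}

\begin{proof}[Proof of Theorem~\ref{tower}]
The solution $X$ is determined layer by layer. Let $E_j$ be the largest error $\|x^Q-X^Q\|$ in layers $0,\dots,j$. The inputs to layer $0$ are constant, so $E_0\le C\tau$ by Lemma~\ref{interval}. For later layers, Lemma~\ref{short} gives $\tau|D_i|\le C/\ell$, and the gains in the two models differ by at most $C\vp(CE_{j-1})$. Hence $E_j\le C/\ell+C\vp(CE_{j-1})$, and induction gives $E_k\le C/\ln_k(1/\tau)$.

For the lower bound, give the neurons $0,\dots,k$ only the excitatory conductances
\[
g_0^E=1,\qquad g_1^E=\frac{3x^0}{11\Phi_0},\qquad g_j^E=\frac3{11}+x^{j-1}\quad(j\ge2),
\]
where $\Phi_0=\Phi(8/3,2)$, and start from $x(0)=(\Phi_0,0,\dots,0)$. This is an equilibrium of Eq.~\eqref{FR}.

Neuron $0$ fires with period $h=\tau/\Phi_0$. The periodic response of $x^0$ to this spike train has mean $\Phi_0$, and takes that value between spikes. We choose the initial potential of neuron $0$ so that $x^0$ is this periodic response. If $\theta\in[0,1)$ is the fraction of the period elapsed since the last spike, then $x^0=\Phi_0+\tau(\frac12-\theta)+O(\tau^2)$, and so
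\[
U_1=h(\tfrac12-\theta)+O(\tau^2),\qquad G_1=\tfrac{14}{11}+O(\tau).
\]
Let $w_*$ be the periodic solution of $\tau\dot w=U_1-G_1w$, without reset. As $\tau\to0$, $w_*/h$ converges uniformly to the $1$-periodic solution of $\Phi_0\,dW/d\theta=\frac12-\theta-\frac{14}{11}W$. This solution has mean zero and is not identically zero. Hence $w_*\ge c\tau$ at some time in every period.

After a time $t$ without spikes, $|w_1-w_*|\le4e^{-t/\tau}$. Neuron $1$ therefore fires in every interval of length $C\tau\ell$. Fix times $0<t_1<\dots<t_k<T$. Then $x^1\ge c/\ln_1(1/\tau)$ on $[t_1,T]$. If $j\ge2$ and $x^{j-1}\ge c/\ln_{j-1}(1/\tau)$ on $[t_{j-1},T]$, then $U_j=\frac{11}3x^{j-1}$ obeys the same bound. By Lemma~\ref{interval}, neuron $j$ fires in every subinterval of length $C\tau\ln_j(1/\tau)$, and so $x^j\ge c/\ln_j(1/\tau)$ on $[t_j,T]$. Since $X^k\equiv0$, the case $j=k$ completes the proof.
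\end{proof}

\end{document}
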